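# Distributed Common Information Extraction: Uncomputability under a Maximal Correlation Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li, and Chen studied the least rate at which two separate encoders must describe a pair of finite-alphabet memoryless sources so that the conditional maximal correlation, given both descriptions, is at most $\beta$. They obtained multi-letter expressions and single-letter bounds. We prove that no algorithm, given a rational joint pmf and a rational $\beta\in(0,1)$, approximates this rate to within one nat. The alphabets and $\beta$ are part of the input. The result holds for sources with full support, and for both the weak and the strong form of the constraint. Hence the rate has no computable single-letter formula, and no computable blocklength suffices in the multi-letter expressions. At $\beta=0$, in contrast, the single-letter upper bound is exact for every finite source. The uncomputability proof is a reduction from a theorem of Bowen, Chapman, and Vidick on nonlocal games. Its main step is a converse that recovers a family of orthogonal projections from an arbitrary pair of encoders.

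## I. Introduction

The common information of two sources has two classical definitions. Gács and Körner [1] measured the part that each source determines by itself. Wyner [2] measured the least information that explains all of their dependence. Yu, Li, and Chen [3] placed both on one curve, the information-correlation function
$$C_\beta(X;Y)=\inf_{P_{U|XY}:\ \rho_m(X;Y|U)\le\beta} I(XY;U),\tag{1}$$
where $\rho_m$ is the conditional maximal correlation. This function equals Wyner's quantity at $\beta=0$ and tends to that of Gács and Körner as $\beta\uparrow1$. They showed that it is the optimal rate of an extraction problem in which one encoder sees both sources.

They also posed the distributed problem, in which each of two encoders sees one source, as in the setting of Gács and Körner. For it they obtained the multi-letter expression
$$C^{(D)}_\beta(X;Y)=\lim_{n\to\infty}\ \inf_{P_{M_1|X^n}P_{M_2|Y^n}:\ \rho_m(X^n;Y^n|M_1M_2)\le\beta}\ \frac1n I(X^nY^n;M_1M_2),\tag{2}$$
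together with single-letter upper and lower bounds. This leaves open whether (2) can be reduced to a formula like (1).

There are reasons to expect such a formula. The exact common information [4] was known in general only through multi-letter expressions [5] until Yu [6] recently gave a single-letter one. Moreover, the constraint in (2) excludes the best-known multi-letter scheme in distributed source coding. A Körner–Marton code [7] reveals $X^n\oplus Y^n$ without revealing $X^n$, and so leaves a conditional maximal correlation of one.

In this paper we show that no computable formula exists. From a Turing machine we construct a source and a level $\beta$ for which the optimal rate is at most a known number $R$ if the machine halts, and at least $R+3$ otherwise. We also show that at $\beta=0$ the rate is single-letter. So the difficulty needs both separate encoders and a positive correlation level.

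Wyner's common information is NP-hard to compute [8], but it is computable. Li [9] proved that network coding is undecidable, using networks of unbounded size. Uncomputability has recently been reported for the capacity of Gaussian networks, in work that also draws on nonlocal games; see [10] and the manuscripts on channel networks cited there. The present problem has two encoders and no channel, decoder, or distortion measure. Its only constraint is a bound on a singular value.

Our source of undecidability is the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ [11] due to Bowen, Chapman, and Vidick [12]. We pass from games to projections indexed by a graph as in [13], [14]. The new part is the passage between projections and extractors, which has three steps.

1. A large, weakly correlated component of the source forces the second encoder to keep part of its data hidden.
2. The correlation constraint then forces the first encoder to describe its own data along the hidden directions. Its rate measures the dimensions of certain subspaces, even for nonlinear and randomized encoders.
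3. A given total dimension hides the most data when the subspaces at adjacent vertices of the graph are orthogonal.

Section II treats families of projections, and Section III constructs the source. Section IV states the main results, and Section V concludes. The longer proofs are in the appendices.

### A. Notation and Preliminaries

Logarithms are natural, and $[q]=\{1,\dots,q\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The normalized trace is $\tau$. Projections are orthogonal projections.

The maximal correlation $\rho_m(X;Y)$ is the norm of the map $g\mapsto\mathbb E[g(Y)|X]$ on functions of mean zero. It tensorizes: for independent pairs it is the largest of the individual values [15]. For discrete $M$, the conditional version $\rho_m(X;Y|M)$ is the supremum of $\rho_m(X;Y|M=m)$ over values $m$ of positive probability. The $\epsilon$-smooth version $\tilde\rho^{\,\epsilon}_m(X;Y|M)$ is the infimum of $\rho_{m,Q}(X;Y|M)$ over pmfs $Q_{XYM}$ within total variation $\epsilon$ of $P_{XYM}$ [3].

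A *game* consists of a finite set of questions, an answer set $\{0,1\}^{m_x}$ for each question $x$, a distribution on pairs of questions, and a rule that accepts or rejects each pair of answers. A *synchronous strategy* assigns to each $x$ projections $\Pi_{x,u}$ that sum to the identity, all on one finite-dimensional space. It answers the questions $(x,y)$ by $(u,v)$ with probability $\tau(\Pi_{x,u}\Pi_{y,v})$. We use the following part of [12, Thm. 1.1 and Thm. 2.31].

**Fact 1.** *There is an algorithm that maps a Turing machine $\mathfrak T$ to a game with these properties.*

1. *If $\mathfrak T$ halts, some synchronous strategy wins with probability one and has the form*
$$\Pi_{x,u}=\prod_{j=1}^{m_x}\tfrac12\big(I+(-1)^{u_j}U_{x,j}\big),$$
*where for each $x$ the $U_{x,j}$ are commuting signed permutation matrices with $U_{x,j}^2=I$.*
2. *If $\mathfrak T$ does not halt, every synchronous strategy wins with probability at most $1/2$.*

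## II. Projections on a Graph

### A. Definition

**Definition 1.** Let $G$ be a simple graph with vertex set $[d]$ and edge set $\mathcal E$. For a family $\Pi=(\Pi_a)_{a\in[d]}$ of real $N\times N$ projections, let
$$\operatorname{size}(\Pi)=\sum_{a}\tau(\Pi_a),\qquad \operatorname{ov}(\Pi)=\sum_{\{a,a'\}\in\mathcal E}\tau(\Pi_a\Pi_{a'}).$$
We also write $\Pi$ for the block diagonal projection $\bigoplus_a\Pi_a$ on $\mathbb R^{dN}$.

### B. Properties

**Lemma 1** (Undecidable gap). *From $\mathfrak T$ one can compute a graph $G$, integers $\alpha,t\ge1$, and a rational $\gamma\in(0,1)$ such that the following hold.*

*(a) If $\mathfrak T$ halts, then in some dimension there is a family with $\sum_a\Pi_a=\alpha I$ and $\Pi_a\Pi_{a'}=0$ on every edge. The range of each $\Pi_a$ is spanned by a set $\mathcal V_a$ of nonzero $\{0,\pm1\}$-vectors whose supports are disjoint and have size at most $t$.*

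*(b) If $\mathfrak T$ does not halt, every family in every dimension satisfies*
$$\operatorname{size}(\Pi)-3\operatorname{ov}(\Pi)\le\alpha-\gamma.$$

The proof is in Appendix A. From now on $G,\alpha,t,\gamma$ are those of Lemma 1, and $A$ is the adjacency matrix of $G$. Put
$$\Gamma=I+\frac{A}{4d},\qquad \Theta=2\Gamma-I,\qquad \kappa=\frac1{30d^2},\qquad\delta=\frac{\kappa\gamma}{12}.$$
Both matrices have unit diagonal and eigenvalues in $[1/2,3/2]$. On $\mathbb R^{dN}$ we use the same letters for $\Gamma\otimes I_N$ and $\Theta\otimes I_N$.

The next lemma limits the weighted variance that a covariance matrix can place in the range of $\Pi$.

**Lemma 2** (Variance and size). *Suppose $\mathfrak T$ does not halt. If $0\preceq D\preceq(1+\delta/d)\Gamma^{-1}$ on $\mathbb R^{dN}$, then every family $\Pi$ satisfies*
$$\frac{\operatorname{tr}(\Theta D)}N\le(1-\kappa)\operatorname{size}(\Pi)+\kappa(\alpha-\gamma)+\delta+50\sqrt{\frac{d\operatorname{tr}((I-\Pi)D)}{N}}.$$

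*Proof.* Let $\Sigma$ be the inverse of $\Pi\Gamma\Pi$ on the range of $\Pi$, extended by zero. On that range $\Pi\Gamma\Pi=I+B$, where $B=\Pi A\Pi/(4d)$ satisfies
$$\operatorname{tr}B=0,\qquad\|B\|\le\tfrac14,\qquad\|B\|_F^2=\frac{N\operatorname{ov}(\Pi)}{8d^2}.$$
We have $(1+x)^{-1}\ge1-x+\frac45x^2$ for $|x|\le\frac14$. Together with Lemma 1(b), this gives
$$\frac{\operatorname{tr}(\Theta\Sigma)}N=\frac{2\operatorname{tr}\Pi-\operatorname{tr}\Sigma}N\le\operatorname{size}(\Pi)-3\kappa\operatorname{ov}(\Pi)\le(1-\kappa)\operatorname{size}(\Pi)+\kappa(\alpha-\gamma).\tag{3}$$
In particular, $\operatorname{tr}(\Theta\Sigma)\le dN$.

The matrix $\Xi=\Sigma\Gamma$ satisfies $\Xi\Gamma^{-1}\Xi^{\mathsf T}=\Sigma$ and $I-\Xi=(I-\Xi)(I-\Pi)$, and $\|I-\Xi\|\le8/3$. Hence
$$\sqrt{\operatorname{tr}(\Theta D)}\le\|\Theta^{1/2}\Xi D^{1/2}\|_F+\|\Theta^{1/2}(I-\Xi)D^{1/2}\|_F\le\sqrt{\operatorname{tr}(\Theta\Sigma)+\delta N}+4\sqrt{\operatorname{tr}((I-\Pi)D)}.$$
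Square this inequality, and use (3) and $\operatorname{tr}D\le3dN$. ∎

## III. A Source Built from the Graph

### A. Definition

The source has four positive integer parameters $s,q,r,k$. Let
$$\mathcal W=\{w\in s^{-1}\mathbb Z^d:\ |w_a|\le s\text{ for all }a\},\qquad \pi(w)\propto\Big(1-\frac1{8ds^2}\Big)^{4ds^2\,w^{\mathsf T}\Gamma w}.$$
The pmf $\pi$ is a symmetric, rational discretization of $\mathcal N(0,\Gamma^{-1})$. For $z\in\{0,\dots,q\}^d$, define the rational pmf
$$p_z(w)\propto\pi(w)\exp\Big(\sum_a\lambda_az_aw_a\Big),\qquad\lambda_a=s\log\big(1+q^{-a-1}/s\big).\tag{4}$$
Each coordinate of $z$ acts at its own scale.

We also need a random test direction. The identity
$$2d\,\Theta=\sum_{\{a,a'\}\in\mathcal E}(e_a+e_{a'})(e_a+e_{a'})^{\mathsf T}+\sum_a(2d-\deg a)\,e_ae_a^{\mathsf T}$$
writes $2d\Theta$ as a sum of $2d^2-|\mathcal E|$ terms $ee^{\mathsf T}$, counted with multiplicity. Let $T$ be a uniformly chosen one of these vectors $e$, multiplied by a uniform sign and by $1/(2s\alpha)$. Then, for a rational $\mu\in(0,1/(3\alpha)]$,
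$$\mathbb ET=0,\qquad\mathbb E[TT^{\mathsf T}]=\mu\Theta,\qquad|\langle T,w\rangle|\le1\quad(w\in\mathcal W).\tag{5}$$

**Definition 2.** Let $b=q^{-d-1}$ and $L=2^{kr}$, with $q\ge3$. The source
$$X=(Z_1,\dots,Z_k,J,T,S),\qquad Y=(W_1,\dots,W_k,S')$$
is generated as follows.

1. The pairs $(Z_\ell,W_\ell)$ are i.i.d. Each $Z_\ell$ is uniform on $[q]^d$, and $W_\ell\sim p_{Z_\ell}$.
2. Independently, draw $J$ uniformly from $[k]$, $T$ as above, and $S'$ uniformly from $[L]$.
3. Toss a coin $E$ with success probability $\phi=b(1+\langle T,W_J\rangle)$. If $E=1$, put $S=S'$. Otherwise draw $S$ uniformly from $[L]$.

The pmf $P_{XY}$ is rational and has full support. The variable $S$ is uniform and independent of $J$, $T$, and all the pairs $(Z_\ell,W_\ell)$.

For $w=(w_1,\dots,w_k)\in(\mathbb R^d)^k$, put $|w|_\Theta^2=\frac1k\sum_\ell w_\ell^{\mathsf T}\Theta w_\ell$. By (5),
$$\mathbb E\big(1+\langle T,w_J\rangle\big)^2=1+\mu|w|_\Theta^2.\tag{6}$$

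### B. Properties

**Lemma 3** (Choice of the grid). *One can compute $s$ with the following two properties.*

*(a) The covariance matrix of $\pi$ is at most $(1+\delta/(2d))\Gamma^{-1}$.*

*(b) Let $a\in[d]$, $m\le t$, and $v\in\{\pm1\}^m$, and let $W\sim\pi^{\otimes m}$. Let $\xi=\langle v\otimes e_a,W\rangle$, and let $W^0$ be the component of $W$ orthogonal to $v\otimes e_a$. Then $\mathbb E\operatorname{var}(\xi|W^0)\ge(1-\delta/\alpha)m$.*

*Proof.* We have $\pi(w)\propto\exp(-\theta_sw^{\mathsf T}\Gamma w/2)$ with $\theta_s\to1$ as $s\to\infty$. By convergence of Riemann sums, the covariance matrix tends to $\Gamma^{-1}$.

Given $W^0$, the variable $\xi$ ranges over an arithmetic progression of step $m/s$ inside an interval. Since $\Gamma_{aa}=1$, its weights are proportional to $\exp(-\theta_s(\xi-\xi_0)^2/(2m))$, where $\xi_0$ is a fixed linear function of $W^0$. For $W^0$ in a bounded set, the interval exhausts $\mathbb R$ and the conditional variance tends to $m$ uniformly. The laws of $W^0$ are tight, so both properties hold for large $s$.

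For each $s$, the two properties can be checked by a finite rational computation. A search therefore finds a suitable $s$. ∎

Fix this $s$. From now on, the constants in $O(\cdot)$ depend only on $(G,\alpha,t,\gamma,s)$. They do not depend on $q$, $r$, $k$, or the blocklength. Each comes from an explicit estimate and can be computed. The phrase "for large $q$" refers to a threshold of the same kind.

**Lemma 4** (Separation of scales). *Let $z^{<a}$ be $z$ with coordinates $a,\dots,d$ set to zero, and let $\dot\pi_a(w)=w_a\pi(w)$. Uniformly in $z$ and $w$,*
$$\frac{p_z(w)}{\pi(w)}=1+O(1/q),\qquad p_z=p_{z^{<a}}+q^{-a-1}z_a\dot\pi_a+O(q^{-a-1}).$$

*Proof.* The natural parameter in (4) is $O(1/q)$, which gives the first claim. The parameters of $z$ and $z^{<a}$ differ by $q^{-a-1}z_ae_a+O(q^{-a-1})$, which is $O(q^{-a})$. Since $\pi$ has mean zero, the $a$-th partial derivative of the pmf is $\dot\pi_a+O(1/q)$ on the segment between them. ∎

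The converse will use the fact that the mean of a bounded function is nearly linear under small random perturbations of a product distribution. Let $\mathcal H\subset\mathbb R^{\mathcal W}$ be the subspace of vectors with sum zero. For $\psi:\mathcal W^N\to\mathbb R^m$, define
$$\Psi(u)=\sum_{w\in\mathcal W^N}\psi(w)\prod_{j=1}^Nu_j(w_j)$$
for tuples of vectors $u_j\in\mathbb R^{\mathcal W}$, each with sum one. Negative entries are allowed. The derivative $\Psi'(u)$ is a linear map on $\mathcal H^N$. At a tuple $p$ of positive pmfs it is
$$\Psi'(p)x=\mathbb E_p\Big[\psi(W)\sum_j\frac{x_j(W_j)}{p_j(W_j)}\Big].\tag{7}$$

**Lemma 5** (Random perturbations). *Suppose all entries of the pmfs $p_j$ are at least $p_*>0$. Let $\nu$ be standard Gaussian on $\mathcal H^N$, let $\sigma^2\le p_*/2$, and write $\|\psi\|_2^2=\mathbb E_p|\psi(W)|^2$. Then*
$$\|\Psi'(p)\|_F^2\le p_*^{-1}\|\psi\|_2^2,\tag{8}$$
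$$\mathbb E\,|\Psi(p+\sigma\nu)-\Psi(p)-\sigma\Psi'(p)\nu|^2\le\sigma^4p_*^{-2}\|\psi\|_2^2,\tag{9}$$
$$\mathbb E\,\|\Psi'(p+\sigma\nu)-\Psi'(p)\|_F^2\le2\sigma^2p_*^{-2}\|\psi\|_2^2.\tag{10}$$

*Proof.* Let $\psi=\sum_{\mathcal I\subseteq[N]}\psi_{\mathcal I}$ be the orthogonal Efron–Stein decomposition [16]. The term $\psi_{\mathcal I}$ depends only on the coordinates in $\mathcal I$ and has mean zero in each of them. Hence
$$\Psi(p+x)=\sum_{\mathcal I}\sum_{w_{\mathcal I}}\psi_{\mathcal I}(w_{\mathcal I})\prod_{j\in\mathcal I}x_j(w_j).$$
Choose orthonormal coordinates in each copy of $\mathcal H$. The term indexed by $\mathcal I$ is then a combination of squarefree monomials of degree $|\mathcal I|$. Its squared coefficients sum to some $\omega_{\mathcal I}\le p_*^{-|\mathcal I|}\|\psi_{\mathcal I}\|_2^2$.

Distinct squarefree monomials in $\nu$ are orthonormal. So the three left sides equal
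$$\sum_{|\mathcal I|=1}\omega_{\mathcal I},\qquad\sum_{|\mathcal I|\ge2}\sigma^{2|\mathcal I|}\omega_{\mathcal I},\qquad\sum_{|\mathcal I|\ge2}|\mathcal I|\,\sigma^{2|\mathcal I|-2}\omega_{\mathcal I}.$$
The bounds follow from $\sum_{\mathcal I}\|\psi_{\mathcal I}\|_2^2=\|\psi\|_2^2$ and $j2^{2-j}\le2$ for $j\ge2$. ∎

## IV. Distributed Common Information Extraction

### A. Problem Setup

Let $(X^n,Y^n)$ be i.i.d. with pmf $P_{XY}$ on finite alphabets. The following definitions are from [3].

**Definition 3.** A *distributed extractor* is a pair of channels $P_{M_1|X^n}$ and $P_{M_2|Y^n}$ with discrete outputs, used independently. We write $M=(M_1,M_2)$.

**Definition 4.** The *strong rate* $K^{(D)}_\beta$ is the infimum of $\limsup_n\frac1nH(M)$ over sequences of distributed extractors with $\rho_m(X^n;Y^n|M)\le\beta$. The *weak rate* $R_{DCIE}(\beta)$ is the same infimum under the constraint $\tilde\rho_m^{\,\epsilon_n}(X^n;Y^n|M)\le\beta$ for some $\epsilon_n\to0$.

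The weak constraint is stated in the form used in the proofs of [3]. Let $C_\beta^{(D,n)}$ be the $n$-th term of the sequence in (2). Then $C_\beta^{(D,1)}$ is the single-letter upper bound of [3]. Both $R_{DCIE}(\beta)$ and $C_\beta^{(D)}$ are at most $K_\beta^{(D)}$. We do not need the equality $R_{DCIE}(\beta)=C^{(D)}_\beta$ stated in [3].

### B. Main Result

#### 1) Positive Correlation Level

The following theorem is proved in Appendix B.

**Theorem 1.** *There is an algorithm that maps a Turing machine $\mathfrak T$ to a rational pmf $P_{XY}$ with full support on finite alphabets, and to rationals $\beta,\epsilon\in(0,1)$ and $R>0$, such that the following hold.*

*(a) If $\mathfrak T$ halts, then for some $n$ there is a deterministic distributed extractor with*
$$\rho_m(X^n;Y^n|M)\le\beta\quad\text{and}\quad H(M)\le nR.$$

*(b) If $\mathfrak T$ does not halt, then for every $n$, every distributed extractor with $\tilde\rho_m^{\,\epsilon}(X^n;Y^n|M)\le\beta+\epsilon$ satisfies*
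$$I(X^nY^n;M)\ge n(R+3).$$

**Corollary 1.** *Consider inputs consisting of a rational pmf with full support on finite alphabets and a rational $\beta\in(0,1)$.*

*(a) For each of $R_{DCIE}(\beta)$, $C_\beta^{(D)}$, and $K_\beta^{(D)}$, no algorithm approximates it to within one nat on all inputs.*

*(b) For every computable positive integer function $n_0$ of the input, some input satisfies*
$$\min_{n\le n_0}C_\beta^{(D,n)}>K_\beta^{(D)}+1.$$
*In particular, the single-letter upper bound of [3] is not tight in general.*

*Proof.* If $\mathfrak T$ halts, apply the extractor of Theorem 1(a) to consecutive blocks and reveal the leftover letters. By tensorization, all three rates are at most $R$. If $\mathfrak T$ does not halt, all three are at least $R+3$, and so is every $C_\beta^{(D,n)}$. Part (a) follows because the halting problem is undecidable.

For (b), it suffices to show that $C_\beta^{(D,n)}$ can be computed to any accuracy, since a failure of (b) would then decide halting. The constraint depends only on the conditional laws $P_{X^n|M_1=m_1}$ and $P_{Y^n|M_2=m_2}$ that occur. The support lemma [17, App. C], applied to each output in turn, therefore reduces the output alphabets to sizes $|\mathcal X|^n$ and $|\mathcal Y|^n$.

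The feasible set is then semialgebraic over $\mathbb Q$. The objective can be approximated uniformly and effectively by rational polynomials. Tarski's decision procedure [18] completes the computation. ∎

*Remark 1.* The same argument evaluates any formula that optimizes a fixed rational combination of entropies over auxiliary variables with computable cardinality bounds, under Markov and maximal correlation constraints. This class contains (1). By Corollary 1, no formula in it gives the distributed rate for all finite sources and all $\beta$.

#### 2) Zero Correlation Level

**Theorem 2.** *For every source on finite alphabets,*
$$R_{DCIE}(0)=C_0^{(D)}=K_0^{(D)}=\min_{P_{U|X}P_{V|Y}:\ X\to UV\to Y}I(XY;UV).$$

The proof is in Appendix C. It adapts standard methods and is close to Tyagi's treatment of interactive common information [19].

## V. Concluding Remarks

The centralized extraction rate (1) is single-letter at every $\beta$, and the distributed rate is single-letter at $\beta=0$. As a function of the source and of $\beta\in(0,1)$, the distributed rate cannot be approximated by any algorithm. The gap in Theorem 1 persists when the constraint is relaxed by $\epsilon$ in both total variation and correlation, so it does not come from a discontinuity in $\beta$.

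In our construction the alphabets are large and $\beta$ is small, and both depend on the machine. The theorem does not settle the problem for one fixed value of $\beta$, or for a particular source such as the doubly symmetric binary source. The converse also uses that neither encoder sees the other's message, so it does not cover interactive extraction.

## Appendix A. Proof of Lemma 1

We use the game graph of [13], [14] and an inductive rounding of projections like that of [20]. Take the game of Fact 1 and add one question that is never asked, so that the graph below is nonempty. Let $\alpha$ be the number of questions, $t=\max_x2^{m_x}$, and $\gamma=1/(4t^2\,25^t)$.

Say that $(x,u)$ and $(y,v)$ *conflict* if, in one of the two orders, the pair of questions has positive probability and the pair of answers is rejected. The vertices of $G$ are the pairs $(x,u)$ that do not conflict with themselves. Two distinct vertices are adjacent if they conflict or have the same question.

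*Part (a).* Take the strategy in Fact 1. Since $\tau(\Pi_a\Pi_{a'})=0$ implies $\Pi_a\Pi_{a'}=0$, conflicting pairs have orthogonal projections. Pairs that are not vertices have the zero projection. Hence $\sum_a\Pi_a=\alpha I$.

For a fixed question $x$, the permutations underlying the $U_{x,j}$ generate a group of order at most $t$. Each orbit spans an invariant subspace. A joint eigenvector with given eigenvalues that is supported on one orbit is determined by any one of its entries, and its other entries agree with that one up to sign. This gives the sets $\mathcal V_a$.

*Part (b).* Suppose a family violates the inequality. Put $\Pi_{x,u}=0$ for pairs that are not vertices, and write $\|B\|_\tau^2=\tau(B^{\mathsf T}B)$. Expanding the squares gives
$$\sum_x\Big\|I-\sum_u\Pi_{x,u}\Big\|_\tau^2+\operatorname{ov}(\Pi)\le\alpha-\operatorname{size}(\Pi)+3\operatorname{ov}(\Pi)<\gamma.\tag{11}$$
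In particular, $\|\Pi_a\Pi_{a'}\|_\tau\le\sqrt\gamma$ on every edge.

Fix a question and list its projections as $\Pi_1,\dots,\Pi_m$, where $m\le t$. Define $\hat\Pi_1,\dots,\hat\Pi_m$ in order, with $B_j=I-\sum_{i<j}\hat\Pi_i$. For $j<m$, let $\hat\Pi_j$ be the spectral projection of $B_j\Pi_jB_j$ for the interval $[1/2,1]$. Let $\hat\Pi_m=B_m$. These projections are mutually orthogonal and sum to $I$.

For $j<m$, the projection $\hat\Pi_j$ is a nearest projection to $B_j\Pi_jB_j$. So $\varepsilon_j=\|\hat\Pi_j-\Pi_j\|_\tau$ satisfies
$$\varepsilon_j\le2\|\Pi_j-B_j\Pi_jB_j\|_\tau\le4\|(I-B_j)\Pi_j\|_\tau\le4\sum_{i<j}(\varepsilon_i+\sqrt\gamma).$$
By induction, $\varepsilon_j\le(5^{j-1}-1)\sqrt\gamma$. By (11), also $\varepsilon_m\le\sqrt\gamma+\sum_{j<m}\varepsilon_j\le5^{t-1}\sqrt\gamma$.

Every conflicting pair now satisfies $\|\hat\Pi_{x,u}\hat\Pi_{y,v}\|_\tau\le5^t\sqrt\gamma$. The strategy $\hat\Pi$ therefore loses with probability at most $t^2\,25^t\gamma=1/4$. This contradicts Fact 1. ∎

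## Appendix B. Proof of Theorem 1

We use the source of Definition 2. Let $h=\sum_w\pi(w)\,w^{\mathsf T}\Theta w$. By (5), $\mu h\le1$ and $\mu\alpha\le1/3$. So we can choose a rational $\zeta\in[1/2,\sqrt3]$ with
$$1+\mu(h-\alpha+5\delta)\le\zeta^2\le1+\mu(h-\alpha+6\delta).\tag{12}$$
Set $\beta=\zeta b$. The large integer $q$ is fixed at the end of the proof. Given $q$, choose $r$ and a rational $\epsilon\in(0,1)$ such that
$$\beta+4\epsilon^{1/4}+\sqrt{\frac{(\alpha+2)\log q}{r\log2}}\le b\sqrt{\zeta^2+\mu\delta}.\tag{13}$$
Then choose $k\ge r$ such that
$$b\sqrt{\zeta^2-\mu\delta}+2\sqrt{t/k}\le\beta.\tag{14}$$

At blocklength $n$, the variables of letter $i$ are $Z_{i\ell},W_{i\ell},J_i,T_i,S_i,S_i',E_i,\phi_i$, and $W_i=(W_{i\ell})_{\ell\in[k]}$. We write $Z$ and $W$ for the full arrays.

### A. Achievability

Suppose $\mathfrak T$ halts. Take the family of Lemma 1(a), and let the blocklength $n$ be its dimension. Let $Z^{\ell a},W^{\ell a}\in\mathbb R^n$ collect coordinate $a$ of $Z_{i\ell}$ and $W_{i\ell}$ over $i\in[n]$. The *reference law* is the law under which the $W_{i\ell}$ are i.i.d. with pmf $\pi$.

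**Extractor 1:** Output $\langle v,Z^{\ell a}\rangle$ for all $\ell$, $a$, and $v\in\mathcal V_a$. This is equivalent to revealing every $\Pi_aZ^{\ell a}$.

**Extractor 2:** Output $W^\perp=\big((I-\Pi_a)W^{\ell a}\big)_{\ell,a}$. Compute the conditional mean $\bar W$ of $W$ given $W^\perp$ under the reference law, and let
$$\mathcal B=\{i:\ |\bar W_i|_\Theta^2>h-\alpha+3\delta\}.$$
Output also $S_i'$ for every $i\in\mathcal B$.

**The conditional law.** The set $\mathcal B$ is a function of $W^\perp$, and the $S_i'$ are independent of $(Z,W)$. So the law of $(Z,W)$ given $M$ is its law given $(M_1,W^\perp)$. In (4), the two arrays interact only through the terms
$$\langle Z^{\ell a},W^{\ell a}\rangle=\langle Z^{\ell a},(I-\Pi_a)W^{\ell a}\rangle+\langle\Pi_aZ^{\ell a},W^{\ell a}\rangle.\tag{15}$$
Given $M$, the first term depends only on $Z$ and the second only on $W$. Hence $Z$ and $W$ are independent given $M$.

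Call $\xi_{\ell av}=\langle v,W^{\ell a}\rangle$, for $v\in\mathcal V_a$, the *hidden variables*. Together with $W^\perp$ they determine $W$. Given $W^\perp$, they range over a product set, because the supports in each $\mathcal V_a$ are disjoint. The quadratic form
$$\sum_iW_{i\ell}^{\mathsf T}\Gamma W_{i\ell}=\sum_a|W^{\ell a}|^2+\frac1{2d}\sum_{\{a,a'\}\in\mathcal E}\langle W^{\ell a},W^{\ell a'}\rangle$$
contains no product of two distinct hidden variables, because $\Pi_a\Pi_{a'}=0$ on edges.

It follows that the hidden variables are independent given $W^\perp$ under the reference law, and independent given $M$ under the true law. By (15), their two individual conditional pmfs differ by a factor $1+O(1/q)$. Therefore, entry by entry,
$$\mathbb E[W|M]=\bar W+O(1/q).\tag{16}$$

**The rate.** Work first under the reference law. Suppose $i$ lies in the support of $v\in\mathcal V_a$. Given $W^\perp$, coordinate $a$ of $W_{i\ell}$ is a constant plus $v_i\xi_{\ell av}/|v|^2$. Conditioning also on the other hidden variables does not change its variance. By Lemma 3(b), its expected conditional variance is at least
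$$(1-\delta/\alpha)/|v|^2=(1-\delta/\alpha)(\Pi_a)_{ii}.$$
If $i$ lies in no such support, then $(\Pi_a)_{ii}=0$.

The $d$ coordinates of $W_{i\ell}$ are conditionally independent, $\Theta$ has unit diagonal, and $\sum_a(\Pi_a)_{ii}=\alpha$. Hence
$$\mathbb E\big[\bar W_{i\ell}^{\mathsf T}\Theta\bar W_{i\ell}\big]\le h-\alpha+\delta.$$

The vector $\bar W_{i\ell}$ is a function of at most $dt$ of the vectors $W_{i'\ell}$: those with $i'=i$ or with $i'$ in a support containing $i$. By Lemma 4, under the true law the same expectation is at most $h-\alpha+2\delta$ for large $q$. The $k$ terms of $|\bar W_i|^2_\Theta$ are independent and bounded. Chebyshev's inequality gives $\mathbb P(i\in\mathcal B)=O(1/k)$.

Extractor 1 outputs $\alpha nk$ integers, each taking at most $tq$ values. Since $r\le k$,
$$H(M)\le\alpha nk\log(tq)+nk\log|\mathcal W|+O(n/k)\log L\le nk(\alpha\log q+c_1),\tag{17}$$
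where $c_1=O(1)$.

**The correlation constraint.** Condition throughout on a value of $M$. Then $Z$ is independent of all other source variables and can be ignored. Let
$$\Omega=\big(J^n,T^n,(S_i)_{i\in\mathcal B}\big).$$
Given $(W,\Omega)$, the pairs $(S_i,S_i')$ with $i\notin\mathcal B$ are independent and have uniform marginals. For a function $\chi$ of mean zero on $[L]$,
$$\mathbb E[\chi(S_i')\mid S_i,W,\Omega]=\phi_i\,\chi(S_i).$$

Expand a function of $Y^n$ in an orthonormal product basis for $(S_i')_{i\notin\mathcal B}$, where each factor basis contains the constant function. The coefficients are functions of $W$. Conditional expectation given $X^n$ maps distinct terms to orthogonal terms. It therefore suffices to prove
$$\Big\|\mathbb E\Big[g(W)\prod_{i\in\mathcal I}\phi_i\,\Big|\,\Omega\Big]\Big\|_2\le\beta\|g\|_2\tag{18}$$
for every $\mathcal I\subseteq[n]\setminus\mathcal B$, where $\mathbb Eg=0$ if $\mathcal I$ is empty.

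Call $\xi_{\ell av}$ *exposed* if $J_i=\ell$ for some $i$ in the support of $v$. Let $\Omega^+$ consist of $\Omega$ and the exposed variables. These determine every $\phi_i$. Given $J^n$, $T^n$, and the exposed variables, $(S_i)_{i\in\mathcal B}$ is independent of $W$.

The exposed set is independent of $W$ and contains each hidden variable with probability at most $t/k$. As in [21], take the Efron–Stein decomposition of $g$ in the hidden variables. A nonconstant term survives conditioning on $\Omega^+$ only if all of its variables are exposed. Thus
$$\|\mathbb E[g|\Omega^+]-\mathbb Eg\|_2\le\sqrt{t/k}\;\|g\|_2.\tag{19}$$

If $\mathcal I$ is empty, (18) follows from (19) and (14). If $|\mathcal I|\ge2$, it follows from $\phi_i\le2b$ and $4b^2\le\beta$.

Let $\mathcal I=\{i\}$. Since $\phi_i$ is determined by $\Omega^+$ and is at most one, the part $g-\mathbb Eg$ contributes at most $\sqrt{t/k}\,\|g\|_2$ to (18).

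For the constant part, note that $(J_i,T_i)$ is independent of $W$ and the rest of $\Omega$, because $i\notin\mathcal B$. Apply (19) to $\langle e,W_{i\ell}\rangle$ for each value $(\ell,e)$ of $(J_i,T_i)$, and then use (6). This gives
$$\|\mathbb E[\phi_i|\Omega]\|_2\le b\sqrt{1+\mu|\mathbb EW_i|_\Theta^2}+\sqrt{t/k}.$$
By (16) and $i\notin\mathcal B$, we have $|\mathbb EW_i|^2_\Theta\le h-\alpha+4\delta$ for large $q$. Now (12) and (14) give (18). Hence $\rho_m(X^n;Y^n|M)\le\beta$.

### B. Converse

Suppose $\mathfrak T$ does not halt, and take any extractor as in Theorem 1(b). Put $N=nk$. We show that
$$I(X^nY^n;M)\ge N\big((\alpha+\delta)\log q-c_2\big)\tag{20}$$
for a nonnegative $c_2=O(1)$. We may assume that $I(X^nY^n;M)\le N(\alpha+1)\log q$. Define
$$\hat W=\mathbb E[W|M],\qquad\tilde W=\mathbb E[W|X^n,M]=\mathbb E[W|X^n,M_2].$$

**Step 1: Removing the smoothing.** Let $Q$ be a pmf within total variation $\epsilon$ of the true law, with $\rho_{m,Q}(X^n;Y^n|M)\le\beta+2\epsilon$. For a function $g(Y^n)$ with $|g|\le1$, put
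$$\Delta=\mathbb E[g|X^n,M]-\mathbb E[g|M].$$
Set conditional expectations to zero where they are undefined. Since $\mathbb E[\Delta|M]=0$ and $|\Delta|\le2$,
$$\|\Delta\|_2^2=\mathbb E\big[\Delta\,(g-\mathbb E_Q[g|M])\big]\le\mathbb E_Q\big[\Delta\,(g-\mathbb E_Q[g|M])\big]+8\epsilon\le(\beta+2\epsilon)\big(\|\Delta\|_2+2\sqrt\epsilon\big)+8\epsilon.$$
As $\|\Delta\|_2\le1$, the right side is at most $\beta\|\Delta\|_2+16\sqrt\epsilon$. Therefore
$$\|\mathbb E[g|X^n,M]-\mathbb E[g|M]\|_2\le\beta':=\beta+4\epsilon^{1/4}.\tag{21}$$
By (13), $\beta'\le2b$. Applying (21) to each entry of $W/s$ gives
$$\mathbb E|\tilde W-\hat W|^2=O(b^2N).\tag{22}$$

**Step 2: Part of $W$ stays hidden.** Let $\mathcal G_i$ consist of $M_2$ and all of $X^n$ except $(J_i,T_i,S_i)$. Put $W_i^*=\mathbb E[W_i|\mathcal G_i]$. The pair $(J_i,T_i)$ is independent of $(W_i,\mathcal G_i)$. Given $(W_i,J_i,T_i)$, the coin $E_i$ is independent of $\mathcal G_i$. Hence, using (6),
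$$f_i:=\mathbb P(E_i=1|\mathcal G_i,J_i,T_i)=b\big(1+\langle T_i,W^*_{iJ_i}\rangle\big),\qquad\|f_i\|_2^2=b^2\big(1+\mu\,\mathbb E|W_i^*|_\Theta^2\big).$$

The variable $f_i$ is a function of $(X^n,M)$. For any $\chi:[L]\to\{\pm1\}$, (21) gives
$$\mathbb E[f_i\chi(S_i)\chi(S_i')]\le\|f_i\|_2\big(\beta'+\|\mathbb E[\chi(S_i')|M]\|_2\big).$$
Average this over a uniformly random $\chi$. The left side becomes $\mathbb E[f_i1\{S_i=S_i'\}]$, which is at least $\mathbb E[f_iE_i]=\|f_i\|_2^2$. Thus $\|f_i\|_2\le\beta'+\sqrt{\omega_i}$, where by Fano's inequality
$$\omega_i:=\mathbb E\sum_{y\in[L]}\mathbb P(S_i'=y|M)^2\le\mathbb E\max_y\mathbb P(S_i'=y|M)\le\frac{I(S_i';M)+\log2}{\log L}.$$

The $S_i'$ are independent, so $\sum_iI(S_i';M)\le I(X^nY^n;M)$. The average of the $\omega_i$ is therefore at most $(\alpha+2)\log q/(r\log2)$. Minkowski's inequality, (13), and (12) now give
$$\frac1n\sum_i\mathbb E|W_i^*|_\Theta^2\le h-\alpha+7\delta.$$
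For large $q$ we have $\mathbb E|W_i|_\Theta^2\ge h-\delta$. So the average of $\mathbb E|W_i-W_i^*|_\Theta^2$ is at least $\alpha-8\delta$.

It remains to add $(J_i,T_i,S_i)$ to the conditioning. Realize $E_i$ as $E_i'E_i''$, where $E_i'$ is an independent coin with success probability $2b$ and $E_i''$ has success probability $\phi_i/(2b)$. Given $E_i'=0$, the law of $(W_i,\mathcal G_i)$ is unchanged, and $(J_i,T_i,S_i)$ is independent of this pair. On that event, the mean squared error of $\tilde W_i$ is at least that of $W_i^*$. For large $q$ we obtain
$$\frac1n\sum_i\mathbb E|W_i-\tilde W_i|_\Theta^2\ge(1-2b)(\alpha-8\delta)\ge\alpha-9\delta.\tag{23}$$

**Step 3: An approximate polynomial equation for $Z$.** Index the pairs $(i,\ell)$ by $j\in[N]$, and regard $W$ as a vector in $\mathbb R^{dN}$. Let
$$\Lambda=(J^n,T^n,S^n,M_1),$$
so that $(Z,\Lambda)$ is equivalent to $(X^n,M_1)$. Given $(Z,\Lambda)$, the $W_j$ are independent with pmfs $p_j:=p_{Z_j}$. Write $p=(p_j)_j$. For large $q$, Lemma 5 applies with $p_*=\frac12\min_w\pi(w)$ and any $\sigma\le1/q$.

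Define the random matrix
$$D=\mathbb E\big[(W-\tilde W)(W-\tilde W)^{\mathsf T}\,\big|\,Z,\Lambda\big]=\mathbb E\big[(W-\tilde W)W^{\mathsf T}\,\big|\,Z,\Lambda\big].$$
By the law of total covariance, Lemmas 3(a) and 4, and (23), for large $q$,
$$0\preceq D\preceq\operatorname{cov}(W|Z)\preceq(1+\delta/d)\Gamma^{-1},\qquad\mathbb E\operatorname{tr}(\Theta D)\ge(\alpha-9\delta)N.\tag{24}$$

Given $(W,Z,\Lambda)$, the law of $(S_i')_i$ does not depend on $Z$. Neither does the law of $M_2$, since the second encoder sees only $Y^n$. Hence
$$\mathbb E[W-\hat W\mid W,Z,\Lambda]=\psi(W)$$
for a function $\psi$ that is determined by $\Lambda$ alone and satisfies $|\psi|^2=O(N)$.

Let $\Psi$ be the polynomial attached to $\psi$ in Lemma 5. Then $\Psi(p)=\mathbb E[\tilde W-\hat W|Z,\Lambda]$, so (22) gives
$$\mathbb E|\Psi(p)|^2=O(b^2N).\tag{25}$$
Thus $\Lambda$ specifies a polynomial that nearly vanishes at the unknown point $p$.

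To identify its derivative, define the linear map
$$Fx=\mathbb E\Big[(W-\tilde W)\sum_j\frac{x_j(W_j)}{p_j(W_j)}\,\Big|\,Z,\Lambda\Big],\qquad x\in\mathcal H^N.$$
The sum has conditional mean zero and conditional variance $O(|x|^2)$. By (24) and the Cauchy–Schwarz inequality, $\|F\|\le c_0$ for a constant $c_0=O(1)$. Apply (7) and (8) to the function $\mathbb E[\tilde W-\hat W|W,Z,\Lambda]$ of $W$, and use (22). This gives
$$\mathbb E\|\Psi'(p)-F\|_F^2=O(b^2N).\tag{26}$$

Let $\iota_a:\mathbb R^N\to\mathcal H^N$ be the map $z\mapsto(z_j\dot\pi_a)_j$, and let $D_a$ be the $a$-th block column of $D$, of size $dN\times N$. Then
$$(F\iota_a-D_a)z=\mathbb E\Big[(W-\tilde W)\sum_jz_jW_{j,a}\Big(\frac{\pi(W_j)}{p_j(W_j)}-1\Big)\,\Big|\,Z,\Lambda\Big].$$
The factor $W-\tilde W$ has conditional mean zero, and by Lemma 4 the sum has conditional variance $O(|z|^2/q^2)$. Therefore
$$\|F\iota_a-D_a\|=O(1/q).\tag{27}$$

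**Step 4: Turning the equation into information.** Let $\nu^0,\dots,\nu^d$ be standard Gaussian vectors on $\mathcal H^N$, independent of each other and of everything else. Put
$$u^0=p+q^{-1}\nu^0,\qquad u^a=p+q^{-a}\nu^a\quad(a\in[d]).$$
Let $\hat F$ be the map nearest to $\Psi'(u^0)$ in Frobenius norm among those with operator norm at most $c_0$. Put $\hat D_a=\hat F\iota_a$. These are functions of $(\Lambda,u^0)$.

The operator norm ball is convex and contains $F$, so projecting onto it does not increase the distance to $F$. By (10), (26), and (27),
$$\mathbb E\|\hat F-\Psi'(p)\|_F^2=O(N/q^2),\qquad\mathbb E\|\hat D_a-D_a\|_F^2=O(N/q^2).\tag{28}$$

For $a\in[d]$, write
$$\Psi(u^a)-\hat F(u^a-p)=\Psi(p)+\big[\Psi(u^a)-\Psi(p)-q^{-a}\Psi'(p)\nu^a\big]+q^{-a}\big(\Psi'(p)-\hat F\big)\nu^a.$$
By (25), (9), and (28), the three terms have mean squared norms $O(b^2N)$, $O(q^{-4a}N)$, and $O(q^{-2a-2}N)$. For the last one we use that $\nu^a$ is independent of $\Psi'(p)-\hat F$. Since $b=q^{-d-1}$ and $1\le a\le d$, all three are $O(q^{-2a-2}N)$.

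Let $Z^a=(Z_{j,a})_j\in[q]^N$ and $Z^{<a}=(Z^1,\dots,Z^{a-1})$, and put $p^{<a}=(p_{Z_j^{<a}})_j$. Lemma 4 gives
$$|p-p^{<a}-q^{-a-1}\iota_aZ^a|^2=O(q^{-2a-2}N).$$
Since $\|\hat F\|\le c_0$, the vector $y^a=q^{a+1}\big(\hat F(u^a-p^{<a})-\Psi(u^a)\big)$ satisfies
$$\mathbb E|\hat D_aZ^a-y^a|^2=O(N).\tag{29}$$
Both $\hat D_a$ and $y^a$ are functions of $\Lambda_a:=(Z^{<a},\Lambda,u^0,u^a)$.

Add to $Z^a$ an independent uniform vector on $[0,1)^N$. The conditional differential entropy of the sum given $\Lambda_a$ equals $H(Z^a|\Lambda_a)$. We bound it by the cross entropy with the density proportional to
$$\exp\Big(-\frac{|z|^2}{2q^2}-\frac{|\hat D_az-y^a|^2}2\Big).$$
The integral of this function is at most $(2\pi)^{N/2}\det(q^{-2}I+\hat D_a^{\mathsf T}\hat D_a)^{-1/2}$, with $\pi$ here the usual constant. By (29) and $\|\hat D_a\|=O(1)$, the exponent has expected size $O(N)$. Hence
$$H(Z^a|\Lambda_a)\le N\log q-\tfrac12\mathbb E\log\det\big(I+q^2\hat D_a^{\mathsf T}\hat D_a\big)+O(N).$$

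The auxiliary observations carry little information. Indeed, $|p-p^{<a}|^2=O(q^{-2a}N)$, while the noise in $u^0$ and in $u^a$ has variance at least $q^{-2a}$. The Gaussian channel bound gives
$$I(Z^a;u^0,u^a\mid Z^{<a},\Lambda)=O(N).$$
Combine the last two displays and sum over $a$. Since $Z$ is uniform and independent of $(J^n,T^n,S^n)$,
$$I(X^nY^n;M)\ge I(Z;\Lambda)=\sum_aI(Z^a;\Lambda|Z^{<a})\ge\frac12\sum_a\mathbb E\log\det\big(I+q^2\hat D_a^{\mathsf T}\hat D_a\big)-O(N).\tag{30}$$

**Step 5: Recovering the projections.** For $\eta\in(0,1)$, let $\Pi_a$ be the spectral projection of $\hat D_a^{\mathsf T}\hat D_a$ for $[\eta^2,\infty)$. This defines a random family $\Pi$ in dimension $N$. By (30),
$$I(X^nY^n;M)\ge N\,\mathbb E\operatorname{size}(\Pi)\,\log(q\eta)-O(N).\tag{31}$$
Also,
$$\operatorname{tr}((I-\Pi)D)\le\sqrt N\sum_a\|D_a(I-\Pi_a)\|_F\le d\eta N+\sqrt N\sum_a\|D_a-\hat D_a\|_F.$$
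By (28), the expectation of the left side is $O((\eta+1/q)N)$.

Choose $\eta$, independently of $q$, so that for large $q$ the last term in Lemma 2 has expectation at most $\delta$. That lemma and (24) give
$$\alpha-9\delta\le(1-\kappa)\,\mathbb E\operatorname{size}(\Pi)+\kappa(\alpha-\gamma)+2\delta.$$
Since $\kappa\gamma=12\delta$, it follows that $\mathbb E\operatorname{size}(\Pi)\ge\alpha+\delta$. Together with (31) and $\operatorname{size}(\Pi)\le d$, this proves (20).

**Choice of $q$ and $R$.** The constants $c_1,c_2$ and the finitely many thresholds on $q$ are computed from $(G,\alpha,t,\gamma,s)$ alone. They do not depend on whether $\mathfrak T$ halts, or on the dimension in Lemma 1(a). Choose $q$ above these thresholds with
$$\delta\log q\ge c_1+c_2+4.$$
Choose $r,\epsilon,k$ by (13) and (14). Finally, choose a rational $R$ with
$$k(\alpha\log q+c_1)\le R\le k(\alpha\log q+c_1)+1.$$
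Then (17) gives part (a), and (20) gives part (b). ∎

## Appendix C. Proof of Theorem 2

The right side of the theorem is $C_0^{(D,1)}$. The minimum is attained, by the support lemma and compactness.

### A. Achievability

Fix an optimal pair $(U,V)$. Let $\mathcal X_u$ and $\mathcal Y_v$ be the supports of $P_{X|U=u}$ and $P_{Y|V=v}$. Since $X\to UV\to Y$, the matrix $P_{XY}$ has rank at most one on every rectangle $\mathcal X_u\times\mathcal Y_v$.

**Codebook Generation:** For $\eta>0$, draw independent i.i.d. codebooks from $P_U$ and $P_V$, with rates $I(X;U)+\eta$ and $I(Y;V)+\eta$.

**Extractors:** Each encoder outputs the index of a codeword that is jointly typical with its sequence, in the sense of [17]. If there is none, it outputs the sequence itself.

A jointly typical pair contains no pair of letters of probability zero. So every value of $M$ confines the sources to a rectangle on which $P_{XY}^{\otimes n}$ has rank at most one. Hence $\rho_m(X^n;Y^n|M)=0$ for every pair of codebooks.

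By the covering and Markov lemmas, as in the proof of the Berger–Tung bound [17, Ch. 12], the two chosen codewords exist and are jointly typical with probability tending to one. We have
$$I(X;U)+I(Y;V)-I(U;V)=I(XY;UV).$$
So, for a small typicality parameter, the expected number of jointly typical pairs of codewords is at most $e^{n(I(XY;UV)+3\eta)}$. By Markov's inequality, some sequence of codebooks has
$$H(M)\le n\big(I(XY;UV)+4\eta\big)+o(n).$$
Letting $\eta\to0$ gives $K_0^{(D)}\le C_0^{(D,1)}$.

### B. Converse

Take a sequence of extractors satisfying the weak constraint with $\beta=0$. For each $n$, some pmf within $\epsilon_n$ of the true law has arbitrarily small conditional maximal correlation, and hence conditional mutual information at most one. A change of $\epsilon_n$ in total variation changes each conditional entropy of the sources given $M$ by at most $n\epsilon_n\log(|\mathcal X||\mathcal Y|)+\log2$. Thus $I(X^n;Y^n|M)=o(n)$.

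As in Kaspi's converse [22], let $O_i=(X^{i-1},Y_{i+1}^n)$. Given $O_i$, the three variables $X_{i+1}^n$, $Y^{i-1}$, and $(X_i,Y_i)$ are independent. So, given $O_i$, the pair $(M_1,M_2)$ is a one-letter distributed extractor $(U,V)$ for $(X_i,Y_i)\sim P_{XY}$. The chain rule gives
$$\sum_iI(X_i;M|Y_i,O_i)\le I(X^n;M|Y^n),\qquad\sum_iI(Y_i;M|X_i,O_i)\le I(Y^n;M|X^n),$$
$$\sum_iI(X_i;Y_i|M,O_i)\le I(X^n;Y^n|M).$$

Apply the identity
$$I(XY;M)=I(X;Y)-I(X;Y|M)+I(X;M|Y)+I(Y;M|X)$$
at blocklengths $1$ and $n$. Averaging over $i$ and $O_i$, we obtain for every $\lambda>0$
$$\inf_{P_{U|X}P_{V|Y}}\big\{I(XY;UV)+\lambda I(X;Y|UV)\big\}\le\liminf_n\frac1nI(X^nY^n;M).$$
By the support lemma, the infimum is attained with $|\mathcal U|\le|\mathcal X|$ and $|\mathcal V|\le|\mathcal Y|$. By compactness, the left side tends to $C_0^{(D,1)}$ as $\lambda\to\infty$.

This bounds both $R_{DCIE}(0)$ and $C_0^{(D)}$ from below by $C_0^{(D,1)}$. Both are at most $K_0^{(D)}$, which completes the proof. ∎
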